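\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\I{\mathbf{I}}
\def\Sol{\mathbf{S}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title[The price of decoupling the multipliers]{The price of decoupling the multipliers in a Positivstellensatz for cartesian products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre proved that a polynomial positive on a cartesian product of compact basic semi-algebraic sets has a representation in which the multiplier of each constraint involves only the variables of its own factor. We determine what this restriction costs. For regular constraints, the error of the representations of degree $2r$ is of exact order $r^{-2}$ if two minimizers share a component but not its Lagrange multipliers, and it is $o(r^{-2})$ otherwise. In the latter case it vanishes for large $r$ under the usual second order conditions. On products of balls, in particular on the cube, $r^2$ times the error converges for every polynomial. The limit is given by an extremal problem for univariate polynomials, which we solve in closed form in the basic case.
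\end{abstract}

\maketitle

\section{Introduction}

In the representations of Schm\"udgen \cite{schmudgen} and Putinar \cite{putinar}, each constraint is multiplied by a sum of squares (s.o.s.) in all the variables. Lasserre \cite[Theorem 2.2]{lasserre} found that on a cartesian product much less is needed. Let $\K_x$ and $\K_y$ be compact sets described by $\{g_j\}\subset\R[X]$ and $\{h_k\}\subset\R[Y]$. His theorem, read without its third group of variables, gives
\begin{equation}\label{source}
f>0\ \mbox{ on }\K_x\times\K_y\quad\Rightarrow\quad f\in\Sigma^2_{xy}+P(g)+P(h).
\end{equation}
Here $\Sigma^2_{xy}$ is the cone of s.o.s. in $\R[X,Y]$, while the preorderings $P(g)$ and $P(h)$ are formed in $\R[X]$ and $\R[Y]$. They may be replaced with the quadratic modules when these are archimedean. Thus $X$ and $Y$ meet in a single term, and no multiplier couples them.

The proof of (\ref{source}) is a compactness argument, and it leaves a natural question. For which $f$ does the decoupling of the multipliers raise the degree of the representation, and by how much?

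Much is known when the multipliers are unrestricted. On the cube, the worst case error of the representations of degree $2r$ is of order $r^{-4}$, by Blomenhofer et al.\ \cite{optimal}, who improved on \cite{baldi,gribling}. See also \cite{magron} for other products, \cite{hkvz,zhao} for general sets, \cite{henrion} for one variable and \cite{korda} for sparse problems. Nie \cite{nie} proved that the error vanishes for large $r$ under second order optimality conditions. Representations with restricted multipliers appear in \cite{ln,averkov,roebers}. For the cone in (\ref{source}), the closest quantitative result that we know is the s.o.s. approximation theorem of Gribling, de Klerk and Vera \cite{gribling}. Combined with inequality (\ref{holder}) below, it gives an error $O(r^{-2}\log^3r)$ on the cube. We know of no lower bound for this cone beyond those valid for larger cones, and of no multivariate hierarchy whose leading constant has been identified for every objective.

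\vspace{0.2cm}
\noindent
{\bf Contribution.}
Let $f^*$ be the minimum of $f$ on a product with any number of factors. Let $\eps_r(f)$ be the least $\eps$ for which $f-f^*+\eps$ has a decoupled representation of degree $2r$. We assume that active constraints have linearly independent gradients. We make no assumption on $f$, whose minimizers may be degenerate or infinite in number.

$\bullet$ We define a number $\Gamma(f)$ that measures how much the Lagrange multipliers of one factor vary among minimizers with the same component in that factor. We prove that
\begin{equation}\label{res1}
c\,\Gamma(f)\,\leq\,\liminf_{r\to\infty}r^2\eps_r(f)\,\leq\,\limsup_{r\to\infty}r^2\eps_r(f)\,\leq\,C\,\Gamma(f),
\end{equation}
where $c,C>0$ depend on the constraints only, and not even on $\deg f$. So the polynomial multipliers can be decoupled at a cost $o(r^{-2})$ exactly when the Lagrange multipliers are themselves decoupled.

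$\bullet$ On a product of balls we prove that $\lim r^2\eps_r(f)$ exists for every $f$, and we identify it. For instance, $f=(1-X^2)Y^2$ is its own Putinar representation on $[-1,1]^2$, and yet
\begin{equation}\label{res2}
\lim_{r\to\infty}r^2\eps_r(f)\,=\,\Big(\max_{t\geq0}\frac{t}{\cosh t}\Big)^2\,\approx\,0.4392,
\end{equation}
the square of the Laplace limit.

$\bullet$ Under Nie's conditions there are only two possibilities. Either $\eps_r(f)=0$ for large $r$, or $\eps_r(f)$ is of exact order $r^{-2}$.

Section \ref{main} contains the statements, and all proofs are collected in \S\ref{proofs}.

\section{Main result}\label{main}

Split the variables $X=(X_1,\ldots,X_n)$ into blocks $X^1,\ldots,X^b$. Let $\I=\I_1\cup\cdots\cup\I_b$ be a disjoint union of finite sets, let $g_j\in\R[X^i]$ for $j\in\I_i$, and put
\[
\K_i=\{x^i\,:\ g_j(x^i)\geq0,\ j\in\I_i\},\qquad \K=\K_1\times\cdots\times\K_b .
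\]
Write $s=\vert\I\vert$ and $d=\max_j\deg g_j$. We assume throughout that each $\K_i$ is nonempty and compact, and that
\begin{equation}\label{licq}
\{\nabla g_j(x)\,:\ g_j(x)=0\}\ \mbox{ is linearly independent for every }x\in\K .
\end{equation}

Let $\cQ^i\subset\R[X^i]$ be the preordering generated by $\{g_j\}_{j\in\I_i}$. One may instead take the quadratic module, provided that it contains $N-\Vert X^i\Vert^2$ for some $N$. All results hold for either choice. Let $\cQ^i_r$ consist of the elements having a representation whose terms have degree at most $2r$, and let $\Sigma^2_r\subset\R[X]$ be the cone of s.o.s. of degree at most $2r$. Define
\begin{equation}\label{cone}
\cC_r=\Sigma^2_r+\cQ^1_r+\cdots+\cQ^b_r,\qquad
\eps_r(f)=\inf\{\eps\,:\ f-f^*+\eps\in\cC_r\},
\end{equation}
where $f^*=\min_\K f$.

Let $\Sol\subset\K$ be the set of minimizers of $f$, and $\Sol_i$ its projection on $\K_i$. By (\ref{licq}), each $z\in\Sol$ has unique Lagrange multipliers $\lambda_j(z)\geq0$, that is,
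\[
\nabla f(z)=\sum_{j\in\I}\lambda_j(z)\nabla g_j(z),\qquad \lambda_j(z)g_j(z)=0,
\]
and they are continuous on $\Sol$. For $j\in\I_i$ and $\xi\in\Sol_i$, let $\alpha_j(\xi)$ and $\beta_j(\xi)$ be the minimum and the maximum of $\lambda_j$ on $\{z\in\Sol:z^i=\xi\}$. With the convention $0/0=0$, put
\begin{equation}\label{gamma}
\Gamma(f)=\sup\Big\{\frac{(\beta_j(\xi)-\alpha_j(\xi))^2}{\beta_j(\xi)}\,:\ 1\leq i\leq b,\ j\in\I_i,\ \xi\in\Sol_i\Big\}.
\end{equation}
Thus $\Gamma(f)=0$ if and only if, for every $i$, the multipliers of $\K_i$ at a minimizer $z$ depend only on $z^i$.

\begin{thm}\label{thgeneral}
There are constants $c,C>0$, depending only on $\{g_j\}$, such that (\ref{res1}) holds for every $f\in\R[X]$. In particular:

{\rm (a)} $\eps_r(f)=O(r^{-2})$ for every $f$.

{\rm (b)} $\eps_r(f)=o(r^{-2})$ if and only if $\Gamma(f)=0$.
\end{thm}

The proof is in \S\ref{proofgeneral}. To describe the exact constant, let $\cA_k$ be the cone of univariate polynomials of degree at most $k$ that are nonnegative on $[0,1]$. For $A\in\cA_k$ and $\lambda\geq0$, put
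\[
A^\sharp(\lambda)=\sup_{-\infty<v\leq1}\,\big(A(v)-\lambda v\big)\ \in[0,\infty].
\]
Choose, for each $i$ and each $j\in\I_i$, a bounded Borel map $\xi\mapsto A_{j,\xi}$ from $\Sol_i$ to $\cA_k$. Taking the infimum over all such choices, define
\begin{equation}\label{ck}
c_k(f)=\inf\ \sup_{z\in\Sol}\ \sum_{i=1}^b\ \sum_{j\in\I_i:\ g_j(z)=0}A_{j,z^i}^\sharp(\lambda_j(z)).
\end{equation}
This number depends on $f$ only through its minimizers and their multipliers. On the cube, the unknowns in (\ref{ck}) are $2n$ univariate polynomials, one for each facet. Finally, for $0\leq\alpha\leq\beta$ let
\begin{equation}\label{phi}
\Phi(\alpha,\beta)=\Big(\max_{t\geq0}\ \frac{t\,(\sqrt{\beta-\alpha}-\sqrt{\alpha}\,\sinh t)}{\cosh t}\Big)^2 .
\end{equation}

\begin{thm}\label{thballs}
Let each $\K_i$ be the unit ball, described by the single polynomial $g_i=1-\Vert X^i\Vert^2$, and let $f\in\R[X]$.

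{\rm (a)} The following limits exist, are finite, and are equal:
\[
\kappa(f):=\lim_{r\to\infty}r^2\eps_r(f)=\lim_{k\to\infty}k^2c_k(f).
\]

{\rm (b)} With $\Phi_i(z)=\Phi(\alpha_i(z^i),\beta_i(z^i))$, one has
\[
\sup_{z\in\Sol}\ \max_i\,\Phi_i(z)\ \leq\ \kappa(f)\ \leq\ \sup_{z\in\Sol}\ \sum_i\Phi_i(z).
\]
So $\kappa(f)$ equals the left-hand side if, at each minimizer, at most one of the $\Phi_i(z)$ is nonzero.

{\rm (c)} For $f=(1-X_1^2)(1-X_2^2)$ on $[-1,1]\times[-1,1]$, both inequalities in {\rm (b)} are strict, and
\[
\kappa(f)=\max_{t\geq0}\ \frac{2t^2}{2+\sinh^2t}\,\approx\,0.697 .
\]
\end{thm}

See \S\ref{proofballs} for the proof. For $f=(1-X^2)Y^2$, the multiplier of $1-X^2$ at the minimizer $(\pm1,y)$ is $y^2$, and that of $1-Y^2$ is always zero. Hence $\kappa(f)=\Phi(0,1)$, which is (\ref{res2}).

We next consider exact representations. Call $z\in\Sol$ {\it nondegenerate} if two conditions hold. First, $\lambda_j(z)>0$ whenever $g_j(z)=0$. Second, the Hessian of $f-\sum_j\lambda_j(z)g_j$ at $z$ is positive definite on the orthogonal complement of the active gradients.

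\begin{thm}\label{thfinite}
Assume that all minimizers of $f$ are nondegenerate.

{\rm (a)} If $\Gamma(f)=0$, then $f-f^*\in\cC_r$ for some $r$.

{\rm (b)} If $\Gamma(f)>0$, then $\eps_r(f)$ is of exact order $r^{-2}$.
\end{thm}

This is proved in \S\ref{prooffinite}. Case (a) includes every problem with a unique minimizer that is nondegenerate. Case (b) already occurs for the quadratic $(1-X)(2+Y)+1-Y^2$ on $[-1,1]^2$. Its minimizers $(1,\pm1)$ are nondegenerate, so the usual hierarchy has finite convergence \cite{nie}, whereas $\kappa(f)=\Phi(1/2,3/2)>0$. When $\Gamma(f)=0$ and some minimizer is degenerate, we claim nothing more precise than $o(r^{-2})$.

\section{Proofs}\label{proofs}

\subsection{Notation and definitions}\label{notation}

We assume that $f^*=0$ and write $\eps_r=\eps_r(f)$. We also use the following normalization, for every variable $X_l$ of the block $X^i$ and every $j\in\I_i$:
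\begin{equation}\label{normal}
1-X_l^2\in\cQ^i,\qquad 1-g_j\in\cQ^i,\qquad\mbox{and either $g_j<1$ on $\K$ or $1-g_j$ is s.o.s.}
\end{equation}
It holds as it stands in Theorem \ref{thballs}. In the other two theorems we rescale $X$ and the $g_j$ so that
\begin{equation}\label{normal2}
\K\subset(-1/2,1/2)^n,\qquad \vert g_j\vert\leq1/2\ \mbox{ on }[-1,1]^n .
\end{equation}
Then (\ref{normal}) follows from \cite{schmudgen,putinar}. Rescaling preserves $\eps_r$ and changes $\Gamma$ by a bounded factor.

\vspace{0.2cm}
\noindent
{\bf Chebyshev polynomials.} Let $G_k(v)=(1-T_k(1-2v))/2$, where $T_k$ is the Chebyshev polynomial of degree $k$. Then
\[
G_k(\sin^2\theta)=\sin^2k\theta,\qquad G_k(-\sinh^2\psi)=-\sinh^2k\psi .
\]
If $D$ is even, then $G_D\leq0$ on $[1,\infty)$. Using also $\vert\sin D\theta\vert\leq D\vert\sin\theta\vert$ and $\sinh D\psi\geq D\sinh\psi$ for $\psi\geq0$, we get for even $D$
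\begin{equation}\label{cheb}
G_D(v)\leq1\ \mbox{ and }\ v-D^{-2}G_D(v)\geq0\ \mbox{ on }\R,\qquad G_D(v)=v(1-v)\,U(v)^2,
\end{equation}
where $U$ is a real polynomial.

\vspace{0.2cm}
\noindent
{\bf Feasible functionals.} A linear functional $L$ on the polynomials of degree at most $2r$ is {\it feasible} if $L(1)=1$ and $L\geq0$ on $\cC_r$. By (\ref{licq}), all the $g_j$ are positive on some open set, and the uniform measure on that set is strictly feasible. As in \cite[\S3.2, Step (ii)]{lasserre}, semidefinite duality gives
\begin{equation}\label{duality}
\eps_r=\sup\{-L(f)\,:\ L\mbox{ feasible}\},
\end{equation}
and $f+\eps_r\in\cC_r$ whenever $\eps_r$ is finite.

Let $L$ be feasible. Induction on $m\geq1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{holder}
\vert L(p_1\cdots p_{2^m})\vert\leq\prod_lL\big(p_l^{2^m}\big)^{2^{-m}}\qquad\mbox{if }\ 2^m\max_l\deg p_l\leq2r .
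\end{equation}
A univariate polynomial of degree $k$ that is nonnegative on $[0,1]$ can be written as $\sigma_0+\sigma_1v+\sigma_2(1-v)$, with s.o.s. $\sigma_l$ and terms of degree at most $k+1$. So by (\ref{normal}) there is a constant $r_0$ such that, for $j\in\I_i$, $q\in\R[X^i]$ and $A\in\cA_k$,
\begin{equation}\label{marginal}
L(q^2A(g_j))\geq0\qquad\mbox{if }\ 2\deg q+kd+r_0\leq2r .
\end{equation}
The same holds with $(1+X_l)/2$ in place of $g_j$.

Following the lifting idea used in \cite{hkvz}, we treat the $g_j$ as new variables $W_j$. For $e\in\R[X,W]$, let $\Vert e\Vert$ be the supremum norm on $\B=[-1,1]^n\times[0,1]^s$, and write $L(e)$ for $L(e(X,g))$.

\begin{lem}\label{lembound}
For all large $r$, every feasible $L$ satisfies $\vert L(e)\vert\leq3\Vert e\Vert$ for all $e\in\R[X,W]$ of degree at most $r^{4/5}$.
\end{lem}

\begin{proof}
By (\ref{holder}) and (\ref{marginal}), $\vert L\vert\leq1$ on all products of Chebyshev polynomials in the $X_l$ and $1-2W_j$ of degree $o(r)$. Let $\Vert e\Vert=1/2$, and let $p$ be the Taylor polynomial of $\sqrt{1+y}$ of degree $\lceil\log^2r\rceil$. The polynomial $1+e-p(e)^2$ has degree $o(r)$ and norm $O(2^{-\log^2r})$. Its Chebyshev expansion has at most $r^{n+s}$ coefficients, each at most $2^{n+s}$ times this norm. Hence $L(1+e)\geq L(p(e)^2)-1/2\geq-1/2$ for large $r$. Apply this to $e$ and to $-e$.
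\end{proof}

In particular, $\eps_r$ is finite for large $r$.

\subsection{Two lemmas on univariate polynomials}

The function $\Phi$ is continuous and homogeneous of degree one, and
\begin{equation}\label{phibounds}
\frac{(\beta-\alpha)^2}{25\,\beta}\,\leq\,\Phi(\alpha,\beta)\,\leq\,\frac{(\beta-\alpha)^2}{\beta}.
\end{equation}
Indeed, put $\Delta=\beta-\alpha$. The choice $t=\frac12\sqrt{\Delta/\beta}$ gives the lower bound. For the upper bound, add the inequalities $\Delta\Phi\leq\Delta^2/2$ and $\alpha\Phi\leq\Delta^2/16$, which follow from $t/\cosh t\leq1/\sqrt2$ and $\sinh t\geq t$.

The next proof uses the classical weighted Chebyshev polynomials of Bernstein and Szeg\H{o}; see \cite[\S2.6]{szego}.

\begin{lem}\label{lemphi}
Let $0\leq\alpha\leq\beta$.

{\rm (a)} For $k\geq2$ there is $A\in\cA_k$, depending continuously on $(\alpha,\beta)$, such that $A^\sharp(\lambda)\leq\Phi(\alpha,\beta)/(k-1)^2$ for all $\lambda\in[\alpha,\beta]$.

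{\rm (b)} The numbers $E_k=\inf_{a\in\cA_k}\max\{a^\sharp(\alpha),a^\sharp(\beta)\}$ satisfy $k^2E_k\to\Phi(\alpha,\beta)$.
\end{lem}

\begin{proof}
For $E\geq0$ and $v=\sin^2\theta$, put
\[
\omega=\big(\sqrt E\cos\theta+\mathrm{i}\sqrt{E+\alpha}\,\sin\theta\big)\,e^{\mathrm{i}(k-1)\theta},\qquad
A=(\mathrm{Im}\,\omega)^2,\quad B=(\mathrm{Re}\,\omega)^2 .
\]
We have $A+B=E+\alpha v$, and $B-A=\mathrm{Re}\,\omega^2$ is a cosine polynomial of degree at most $k$ in $2\theta$. So $A$ and $B$ are polynomials in $v$, and both belong to $\cA_k$. At $v=-\sinh^2\psi$ with $\psi>0$, analytic continuation gives
\begin{equation}\label{Bneg}
\sqrt{B/\vert v\vert}=\sqrt E\,\coth\psi\,\cosh(k-1)\psi+\sqrt{E+\alpha}\,\sinh(k-1)\psi .
\end{equation}

(a) Take $E=\Phi(\alpha,\beta)/(k-1)^2$. On $[0,1]$ we have $A\leq E+\alpha v\leq E+\lambda v$. For $v<0$, the inequality $A\leq E+\lambda v$ is equivalent to $B\geq(\lambda-\alpha)\vert v\vert$. With $t=(k-1)\psi$ and $\coth\psi\geq1/\psi$, the right-hand side of (\ref{Bneg}) is at least
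\[
\sqrt{\Phi}\ \frac{\cosh t}{t}+\sqrt\alpha\,\sinh t .
\]
By (\ref{phi}) this is at least $\sqrt{\beta-\alpha}$.

(b) Take $E=E_k+k^{-3}$, and $a\in\cA_k$ with $a^\sharp(\alpha),a^\sharp(\beta)\leq E$. As $\theta$ runs over $[0,\pi/2]$, the argument of $\omega$ increases from $0$ to $k\pi/2$. So there are points $0=v_0<\cdots<v_k=1$ with $A(v_l)=0$ for even $l$ and $A(v_l)=E+\alpha v_l$ for odd $l$. Since $0\leq a\leq E+\alpha v$ on $[0,1]$, we get $(-1)^l(a-A)(v_l)\geq0$. The $l$-th Lagrange polynomial for these nodes has sign $(-1)^l$ on $v<0$. Therefore
\begin{equation}\label{compare}
a(v)\geq A(v)\qquad(v<0).
\end{equation}
Together with $a\leq E+\beta v$, this shows that (\ref{Bneg}) is at least $\sqrt{\beta-\alpha}$ for all $\psi>0$. By (a), $k^2E_k$ is bounded. Let $y$ be one of its limit points, and take $\psi=t/(k-1)$. In the limit, $\sqrt y\,\cosh t/t+\sqrt\alpha\sinh t\geq\sqrt{\beta-\alpha}$ for all $t>0$. Thus $y\geq\Phi(\alpha,\beta)$, and (a) gives the reverse inequality.
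\end{proof}

The second lemma removes terms of order two and higher from a linear majorant.

\begin{lem}\label{lemcut}
Fix $C_0,\eta>0$ and an integer $d_0\geq1$. For all large $k$ there is an affine map $a\mapsto\hat a$ from $\cA_k$ to $\cA_{\lfloor(1+\eta)k\rfloor}$ with the following property. If $\lambda\geq0$, $0\leq E\leq C_0k^{-2}$ and
\[
a(v)\leq E+\lambda v+C_0(v^2+v^{2d_0})\qquad\mbox{for all }v\leq1,
\]
then $\hat a^\sharp(\lambda)\leq E+2\eta k^{-2}$.
\end{lem}

\begin{proof}
Choose $\delta>0$ so small that $2\delta\leq\eta$, $4d_0\delta\leq1$ and
\[
C_0\,(\cosh^4(2\delta t)-1)\leq\frac\eta2\cosh^2t\qquad(t\geq0).
\]
Put $M=\lceil\delta k\rceil$. For large $k$ we have $M\leq2\delta k$ and $2C_0M^{-4}\leq\eta/(2k^2)$. Define
\[
\chi(v)=\Big(\frac{G_M(v)}{M^2v}\Big)^2,\qquad \hat a=\chi\,a+\eta k^{-2}G_k .
\]
Then $\hat a$ belongs to the stated cone. On $[0,1]$ we have $0\leq\chi\leq1$ and $v^2\chi\leq M^{-4}$, so that $\hat a\leq E+\lambda v+2\eta k^{-2}$.

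At $v=-\sinh^2\psi<0$ we have $1\leq\chi\leq\cosh^4M\psi$, and
\[
(v^2+v^{2d_0})\chi\leq2M^{-4}\cosh^{4d_0}M\psi\leq2M^{-4}\cosh^2k\psi .
\]
Since $\chi\lambda v\leq\lambda v$, it follows that
\[
\hat a-E-\lambda v\leq(\chi-1)E+2C_0M^{-4}\cosh^2k\psi-\eta k^{-2}\sinh^2k\psi\leq\eta k^{-2}.\qedhere
\]
\end{proof}

\subsection{An approximate representation}

We need a representation with unrestricted multipliers whose values converge to the Lagrange multipliers. It comes from the following theorem of Fefferman and Phong \cite{fp}; see also \cite{guan,bony}.

{\it A nonnegative $C^\infty$ function with compact support in a euclidean space is a finite sum of squares of $C^1$ functions with Lipschitz gradients.}

For $J\subseteq\I$, write $W_J=\prod_{j\in J}W_j$, and use the same notation for other families.

\begin{lem}\label{lemapprox}
For each integer $M\geq1$ there are $e\in\R[X,W]$ and s.o.s. $\sigma_J\in\R[X,W]$, all of degree $O(M)$, such that
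\begin{equation}\label{approx}
f=\sum_{J\subseteq\I}g_J\,\sigma_J(X,g)+e(X,g),\qquad\Vert e\Vert=O(M^{-3}).
\end{equation}
Moreover, the polynomials $\Lambda_J=\sum_{J'\supseteq J}W_{J'\setminus J}\,\sigma_{J'}$ have the following properties.

{\rm (a)} $\Vert\Lambda_J\Vert=O(M^{2\vert J\vert-2})$ for $J\neq\emptyset$.

{\rm (b)} As $M\to\infty$, $\Lambda_{\{j\}}$ converges uniformly on $\B$ to a continuous function $\Lambda_j^\infty\geq0$. If $z\in\Sol$ and $g_j(z)=0$, then $\Lambda^\infty_j(z,g(z))=\lambda_j(z)$.
\end{lem}

\begin{proof}
{\it Step (i).} Let $V=\{(x,u)\in\R^{n+s}:u_j^2=g_j(x),\ j\in\I\}$. By (\ref{licq}), the differentials of the equations are independent along $V$. So $V$ is a compact smooth manifold, and $f\geq0$ on $V$. Compose $f$ with a smooth retraction onto $V$ and multiply by a cutoff function. This gives a smooth $\tilde f\geq0$ with compact support that agrees with $f$ on $V$. Since $V$ is a regular level set, Hadamard's lemma and a partition of unity give smooth functions $h_j$ with
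\begin{equation}\label{hadamard}
\tilde f=f+\sum_jh_j\,(u_j^2-g_j).
\end{equation}
By the Fefferman--Phong theorem, $\tilde f=\sum_\nu\varphi_\nu^2$.

{\it Step (ii).} Let $\rho$ be an even real Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Put $\rho_M(y)=M^{n+s}\rho(My)$ and $\varphi^M=\rho_M*\varphi$. The kernel $\rho_M$ has integral $1$, and all its moments of positive order vanish.

Fix $\varphi=\varphi_\nu$ and a point $y$. The difference $\Delta(h)=\varphi(y-h)-\varphi(y)$ equals $-\nabla\varphi(y)\cdot h+O(\Vert h\Vert^2)$. Hence, uniformly in $y$,
\[
(\varphi^2)^M(y)-\varphi^M(y)^2=\int\rho_M\Delta^2-\Big(\int\rho_M\Delta\Big)^2=O(M^{-3}).
\]
Also $\tilde f^M=\tilde f+O(M^{-3})$, because $\tilde f$ is smooth. Therefore $\tilde f=\sum_\nu(\varphi_\nu^M)^2+O(M^{-3})$. In addition, $\nabla\varphi_\nu^M\to\nabla\varphi_\nu$ uniformly, and the derivatives of $\varphi_\nu^M$ of order $l\geq1$ are $O(M^{l-1})$.

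The function $\varphi_\nu^M$ is entire and is $O(e^{M\Vert\mathrm{Im}\,y\Vert})$. By Cauchy's estimates, a Taylor polynomial $p_\nu$ of degree $O(M)$ approximates it within $O(e^{-M})$ on $[-1,1]^{n+s}$, together with its derivatives of order at most $s$. In the same way, each $h_j$ is within $O(M^{-3})$ on this cube of a polynomial $\tilde h_j$ of degree $O(M)$. We obtain a polynomial identity
\[
f+\sum_j\tilde h_j\,(u_j^2-g_j)=\sum_\nu p_\nu^2+\tilde e,\qquad\tilde e=O(M^{-3})\ \mbox{ on }[-1,1]^{n+s}.
\]
Write $p_\nu=\sum_Ju_J\,p_{\nu,J}(x,u^2)$, where $u^2=(u_j^2)_j$. Average the identity over all sign changes of $u$, and substitute $g_j$ for $u_j^2$. This gives (\ref{approx}) with $\sigma_J=\sum_\nu p_{\nu,J}^2$.

{\it Step (iii).} Let $\delta_jp$ be the part of $p$ that is odd in $u_j$, divided by $u_j$. It is the mean of $\partial p/\partial u_j$ over the segment from $-u_j$ to $u_j$. The value $\Lambda_J(x,u^2)$ is the average of $\sum_\nu(\delta_Jp_\nu)^2$ over the sign changes of $u$. The bounds on derivatives in Step (ii) therefore give (a) and the convergence in (b).

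Let $z\in\Sol$ with $g_j(z)=0$, and let $y=(z,u)\in V$. Then $\tilde f(y)=0$, so $\nabla\tilde f(y)=0$. By (\ref{hadamard}), $\nabla f(z)=\sum_lh_l(y)\nabla g_l(z)$ and $h_l(y)u_l=0$ for all $l$. Hence $h_l(y)=\lambda_l(z)$. Since all the $\varphi_\nu$ vanish at $y$, and $u_j=0$,
\[
\sum_\nu\Big(\frac{\partial\varphi_\nu}{\partial u_j}(y)\Big)^2=\frac12\,\frac{\partial^2\tilde f}{\partial u_j^2}(y)=h_j(y)=\lambda_j(z).
\]
Averaging over the signs of $u$ completes the proof of (b).
\end{proof}

\subsection{The upper bound}

The following estimate is the main step. The constraints are magnified by a Chebyshev polynomial, and optimal functionals then converge to a measure on $\Sol$ that carries one univariate functional for each constraint at almost every point.

\begin{prop}\label{propupper}
Under (\ref{normal}), for every $k\geq2s$,
\[
\limsup_{r\to\infty}\,r^2\eps_r\,\leq\,\Big(\frac{(k+3)\,d}{2}\Big)^2c_k(f).
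\]
\end{prop}

\begin{proof}
By (\ref{duality}), choose feasible functionals $L_r$ with $L_r(f)\leq-\eps_r+r^{-3}$. Pass to a subsequence along which $r^2\eps_r$ tends to its upper limit. Let $D$ be the largest even integer with $(k+3)Dd\leq2r$, and put
\[
v_j=G_D(g_j),\qquad M=\lceil r^{3/4}\rceil .
\]
Then $r/D\to(k+3)d/2$. Since $0\leq G_D\leq1$ on $[0,1]$, (\ref{marginal}) gives, for large $r$,
\begin{equation}\label{vbound}
L_r(v_j^{l})\leq1\qquad(0\leq l\leq k+2).
\end{equation}

{\it Step (i): expansion of $L_r(f)$.} Apply Lemma \ref{lemapprox}. By (\ref{cheb}), each $g_j-D^{-2}v_j$ is a nonnegative univariate polynomial in $g_j$, and hence an s.o.s. So
\[
\sum_J\sigma_J\prod_{j\in J}(g_j-D^{-2}v_j)\ =\ f-e+\sum_{J\neq\emptyset}(-D^{-2})^{\vert J\vert}\,v_J\,\Lambda_J
\]
is an s.o.s., of degree at most $sDd+O(M)\leq2r$. Lemma \ref{lembound} gives $L_r(e)=O(M^{-3})=o(D^{-2})$.

Next use (\ref{holder}) with $s+1\leq2^m\leq2s$, adding factors equal to $1$ if necessary. With (\ref{vbound}) and Lemma \ref{lembound} it gives
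\[
L_r(v_J\Lambda_J)=O(\Vert\Lambda_J\Vert)=O(M^{2\vert J\vert-2}).
\]
As $M=o(D)$, the terms with $\vert J\vert\geq2$ contribute $o(D^{-2})$. Therefore
\begin{equation}\label{expansion}
D^2L_r(f)\ \geq\ \sum_jL_r\big(v_j\Lambda_{\{j\}}\big)-o(1).
\end{equation}

{\it Step (ii): passage to the limit.} By Lemma \ref{lembound} and a diagonal argument, we may assume that $L_r(q)$ converges for each $q\in\R[X]$. The limit is nonnegative on squares and bounded in the supremum norm of $[-1,1]^n$. So it is integration against a probability measure $\mu$. By (\ref{marginal}), the $i$-th marginal of $\mu$ is supported on $\K_i$. Since $\int f\,d\mu\leq0$, the measure $\mu$ is supported on $\Sol$.

Fix $j$ and $q\in\R[X]$, and let $r$ be large. For $2\leq2l\leq k$, write $v_j^{2l}q^2=v_j^{l+1}\cdot v_j^{l-1}q^2$. The Cauchy--Schwarz inequality and (\ref{vbound}) give
\[
L_r(v_j^{2l}q^2)\leq L_r(v_j^{2l-2}q^4)^{1/2}.
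\]
Iterating, and using the Cauchy--Schwarz inequality once more, we find
\[
\vert L_r(v_j^lq)\vert\leq L_r(q^p)^{1/p},\qquad p=2^{\lfloor l/2\rfloor+1},\quad0\leq l\leq k .
\]
Along a further subsequence, $L_r(v_j^lq)$ thus converges for all $j,l,q$, and the limit is bounded by the norm of $q$ in $L^p(\mu)$. So there are $m_{j,l}\in L^1(\mu)$, with $m_{j,0}=1$, such that
\[
L_r(v_j^lq)\to\int q\,m_{j,l}\,d\mu .
\]
For a polynomial $P=\sum_{l\leq k}P_lv^l$, define $\cL_{j,z}(P)=\sum_lP_l\,m_{j,l}(z)$.

Squares of polynomials are uniformly dense in the nonnegative continuous functions on a compact set. Also, each cone of polynomials $P$ below has a countable dense subset. These two facts give the following properties, for $j\in\I_i$.

$\bullet$ For $\mu$-almost every $z$, we have $\cL_{j,z}(P)\geq0$ for all $P$ of degree at most $k$ that are nonnegative on $(-\infty,1]$. Indeed, $q^2P(v_j)$ is an s.o.s. by (\ref{cheb}).

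$\bullet$ Almost surely, the conditional expectation of $\cL_{j,z}$ given $z^i$ is nonnegative on $\cA_k$. Indeed, $L_r(q^2A(v_j))\geq0$ for $q\in\R[X^i]$ and $A\in\cA_k$, by (\ref{marginal}).

$\bullet$ We have $m_{j,1}\geq0$ almost everywhere on $\{g_j>0\}$. Indeed, $g_j(1-g_j)v_j$ is a square by (\ref{cheb}), which settles the case where $g_j<1$ on $\K$. In the other case of (\ref{normal}), $g_jv_j$ is an s.o.s.

{\it Step (iii): conclusion.} For fixed $q\in\R[X,W]$ and large $r$, the Cauchy--Schwarz inequality and Lemma \ref{lembound} give
\[
\vert L_r(v_j(\Lambda_{\{j\}}-q))\vert\leq\sqrt3\,\Vert\Lambda_{\{j\}}-q\Vert .
\]
Letting $q$ approximate $\Lambda_j^\infty$, we see that $L_r(v_j\Lambda_{\{j\}})$ tends to $\int\Lambda_j^\infty(z,g(z))\,m_{j,1}\,d\mu$. By (\ref{expansion}), Lemma \ref{lemapprox}(b) and the third property,
\begin{equation}\label{almost}
\liminf D^2L_r(f)\ \geq\ \sum_j\int_{\{g_j=0\}}\lambda_j\,m_{j,1}\,d\mu .
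\end{equation}

Take a family $A_{j,\xi}$ for which the supremum $E$ in (\ref{ck}) is finite. For $j\in\I_i$ and $z\in\Sol$ with $g_j(z)=0$, the polynomial
\[
A^\sharp_{j,z^i}(\lambda_j(z))+\lambda_j(z)\,v-A_{j,z^i}(v)
\]
is nonnegative on $(-\infty,1]$. Apply $\cL_{j,z}$, sum over the constraints active at $z$, and integrate. By the first property, the right-hand side of (\ref{almost}) is at least
\[
-E+\sum_i\sum_{j\in\I_i}\int_{\{g_j=0\}}\cL_{j,z}(A_{j,z^i})\,d\mu(z).
\]
The set $\{g_j=0\}$ and the polynomial $A_{j,z^i}$ depend only on $z^i$. So each integral is nonnegative, by the second property. Thus $\limsup D^2\eps_r\leq E$ along our subsequence. Taking the infimum over the families proves the result.
\end{proof}

\subsection{Proof of Theorem \ref{thgeneral}}\label{proofgeneral}

The functions $\alpha_j$ and $\beta_j$ are bounded and semicontinuous on $\Sol_i$. So Lemma \ref{lemphi}(a), applied to $(\alpha_j(\xi),\beta_j(\xi))$, supplies an admissible family in (\ref{ck}), and
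\begin{equation}\label{ckupper}
(k-1)^2c_k(f)\ \leq\ \sup_{z\in\Sol}\ \sum_i\sum_{j\in\I_i}\Phi(\alpha_j(z^i),\beta_j(z^i))\ \leq\ s\,\Gamma(f).
\end{equation}
Proposition \ref{propupper} with $k=2s$ now gives the upper bound in (\ref{res1}). In particular $\eps_r=O(r^{-2})$.

For the lower bound we restrict a representation to a curve. Extremal properties of univariate polynomials were used for degree bounds in this way by Stengle \cite{stengle}.

We claim that there is $\tau>0$, depending only on $\{g_j\}$, with the following property. For $\xi\in\K_i$ and $j\in\I_i$ with $g_j(\xi)=0$, there is a polynomial curve $\gamma$ of degree at most two such that
\[
\gamma(0)=\xi,\qquad\gamma([0,1])\subset\K_i,\qquad\nabla g_l(\xi)\cdot\gamma'(0)=\tau\,\delta_{lj}\ \mbox{ whenever }g_l(\xi)=0 .
\]
By compactness, it suffices to consider $\xi$ near a given point $\xi_0\in\K_i$. Let $J_0$ be the set of constraints active at $\xi_0$. The other constraints stay bounded below by a positive number near $\xi_0$. By (\ref{licq}) there are vectors $w,w'$, bounded uniformly in $\xi$, with $\nabla g_l(\xi)\cdot w=\delta_{lj}$ and $\nabla g_l(\xi)\cdot w'=1$ for $l\in J_0$. Take $N$ large enough to dominate the second order terms of the $g_l$ along $w$. Then $\xi+tw+Nt^2w'\in\K_i$ for all $t\geq0$ below a uniform bound. Putting $t=\tau v$ proves the claim.

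Now write
\begin{equation}\label{certificate}
f+\eps_r=\sigma+a_1(X^1)+\cdots+a_b(X^b),\qquad\sigma\in\Sigma^2_r,\quad a_i\in\cQ^i_r .
\end{equation}
Fix $j\in\I_i$ and $\xi\in\Sol_i$ with $\alpha:=\alpha_j(\xi)<\beta:=\beta_j(\xi)$. Then $g_j(\xi)=0$, and $a:=a_i\circ\gamma$ belongs to $\cA_{4r}$. Let $z$ be a minimizer with $z^i=\xi$. Evaluate (\ref{certificate}) at the point obtained by replacing $z^i$ with $\gamma(v)$. The terms $\sigma$ and $a_l(z^l)$, $l\neq i$, are nonnegative there. So Taylor's formula gives
\[
a(v)\leq\eps_r+\tau\lambda_j(z)\,v+C_0(v^2+v^{2d_0})\qquad(v\in\R),
\]
with $C_0$ and $d_0$ independent of $r$. This holds both for $\lambda_j(z)=\alpha$ and for $\lambda_j(z)=\beta$, with the same polynomial $a$.

Enlarge $C_0$ so that $\eps_r\leq C_0(4r)^{-2}$. Lemma \ref{lemcut} gives $\hat a\in\cA_{\lfloor4(1+\eta)r\rfloor}$ with
\[
\max\{\hat a^\sharp(\tau\alpha),\ \hat a^\sharp(\tau\beta)\}\leq\eps_r+2\eta(4r)^{-2}.
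\]
By Lemma \ref{lemphi}(b),
\[
\tau\,\Phi(\alpha,\beta)\leq(1+\eta)^2\big(16\liminf r^2\eps_r+2\eta\big).
\]
Let $\eta\to0$ and use (\ref{phibounds}). This gives the lower bound in (\ref{res1}), with $c=\tau/400$ for the rescaled constraints. Parts (a) and (b) follow. \qed

\subsection{Proof of Theorem \ref{thballs}}\label{proofballs}

(a) Here $d=2$, so Proposition \ref{propupper} and (\ref{ckupper}) give
\begin{equation}\label{half}
\limsup_{r\to\infty}r^2\eps_r\ \leq\ \liminf_{k\to\infty}k^2c_k(f)\ <\ \infty .
\end{equation}
For the converse, start from (\ref{certificate}) and restrict each $a_i$ to the diameters of its ball:
\[
a_{i,\xi}(v)=\tfrac14\,a_i((1-2v)\xi)\ \in\cA_{2r}\qquad(\xi\in\Sol_i).
\]
Let $z\in\Sol$ and $J=\{i:\Vert z^i\Vert=1\}$. For each $i\in J$, replace $z^i$ with $(1-2v_i)z^i$, where $v_i\in\R$. The gradient of $f$ at $z$ with respect to $X^i$ is $-2\lambda_i(z)z^i$. So Taylor's formula and the arithmetic-geometric mean inequality bound the value of $f$ at the new point by
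\[
4\sum_{i\in J}\big(\lambda_i(z)v_i+C_0(v_i^2+v_i^{2d_0})\big),
\]
with $C_0$ and $d_0$ independent of $z$. The $v_i$ vary independently. Hence (\ref{certificate}) shows that the numbers
\[
E_i(z)=\sup_{v\in\R}\big(a_{i,z^i}(v)-\lambda_i(z)v-C_0(v^2+v^{2d_0})\big)\ \geq0
\]
satisfy $\sum_{i\in J}E_i(z)\leq\eps_r/4$.

Enlarge $C_0$ beforehand so that $\eps_r\leq C_0r^{-2}$, and apply Lemma \ref{lemcut}. The family $\hat a_{i,\xi}$ is continuous in $\xi$, so it is admissible in (\ref{ck}). For $k=\lfloor2(1+\eta)r\rfloor$ and all large $r$ we obtain $c_k(f)\leq\eps_r/4+2b\eta(2r)^{-2}$, and thus
\[
k^2c_k(f)\leq(1+\eta)^2\,(r^2\eps_r+2b\eta).
\]
Letting $\eta\to0$ gives $\liminf k^2c_k(f)\leq\liminf r^2\eps_r$. Since $c_k(f)$ is nonincreasing in $k$, it also gives $\limsup k^2c_k(f)\leq\limsup r^2\eps_r$. With (\ref{half}), this proves (a).

(b) The upper bound is (\ref{ckupper}). For the lower bound, fix $i$ and $\xi\in\Sol_i$ with $\Vert\xi\Vert=1$. All terms in (\ref{ck}) are nonnegative, so $c_k(f)$ is at least the number $E_k$ of Lemma \ref{lemphi}(b) for the pair $(\alpha_i(\xi),\beta_i(\xi))$. If $\Vert\xi\Vert<1$, then $\beta_i(\xi)=0$ and there is nothing to prove.

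(c) The set $\Sol$ is the boundary of the square. Along each edge the multiplier takes all values in $[0,1]$, and at the corners both multipliers vanish. The quantity $A^\sharp(\lambda)$ is convex in $A$ and in $\lambda$. So we may replace the four polynomials in (\ref{ck}) with their average, and
\[
c_k(f)=\inf_{a\in\cA_k}\max\{2a^\sharp(0),\ a^\sharp(1)\}.
\]
Suppose that this maximum is at most $2E$, with $E>0$. Then $0\leq a\leq E$ on $[0,1]$, and the argument leading to (\ref{compare}), with $\alpha=0$, gives $a\geq EG_k$ for $v<0$. Since $a\leq2E+v$, we get
\[
E\,(2+\sinh^2k\psi)\geq\sinh^2\psi\qquad(\psi>0).
\]
Conversely, under this condition $a=EG_k$ makes the maximum equal to $2E$. Hence
\[
c_k(f)=\sup_{\psi>0}\frac{2\sinh^2\psi}{2+\sinh^2k\psi}.
\]
Put $\psi=t/k$ and let $k\to\infty$. The bound $k\sinh(t/k)\leq2\sinh(t/2)$ for $k\geq2$ justifies the passage to the limit in the supremum. The two bounds in (b) are $\Phi(0,1)\approx0.439$ and $2\Phi(0,1)\approx0.878$. \qed

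\subsection{Proof of Theorem \ref{thfinite}}\label{prooffinite}

Part (b) is contained in Theorem \ref{thgeneral}, so we prove (a). Nondegenerate minimizers are isolated, and therefore $\Sol$ is finite. We use the normalization (\ref{normal2}). Write $p\preceq q$ if $q-p\in\cC_r$ for some $r$.

{\it Step (i): reduction to a box.} We adapt the multipliers of Schweighofer \cite{markus}. Since $\Gamma(f)=0$, the value $\lambda_j(\xi)$ is well defined for $j\in\I_i$ and $\xi\in\Sol_i$. Let $e_\xi\in\R[X^i]$ be equal to $1$ at $\xi$ and to $0$ at the other points of $\Sol_i$. Put
\[
s_j=\sum_{\xi\in\Sol_i}\lambda_j(\xi)\,e_\xi^2+\prod_{\xi\in\Sol_i}\Vert X^i-\xi\Vert^2,\qquad
F_t=f-\sum_js_j\,g_j\,(1-g_j)^{2t}.
\]
Then $F_t\preceq f$ for every integer $t\geq1$. By nondegeneracy, $s_j>0$ wherever $g_j\leq0$. On $[-1,1]^n$ the sequence $F_t$ is nondecreasing in $t$. It tends to $f$ on $\K$, and to $+\infty$ outside $\K$.

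Let $z\in\Sol$. Then $F_t(z)=0$ and $\nabla F_t(z)=0$. As $t\to\infty$, the Hessian of $F_t$ at $z$ is
\[
H_z+4t\sum_j\lambda_j(z)\,\nabla g_j(z)\nabla g_j(z)^T+o(1).
\]
Here $H_z$ is the Hessian of $f-\sum_{g_j(z)=0}s_jg_j$, which agrees with that of the Lagrangian on the orthogonal complement of the active gradients. So the Hessian of $F_t$ is positive definite at all points of $\Sol$, for some $t=t_0$.

By monotonicity, all $F_t$ with $t\geq t_0$ are bounded below by a fixed positive multiple of $\mathrm{dist}(\cdot,\Sol)^2$ on a fixed open neighborhood of $\Sol$. The rest of the box is compact, and it is covered by the increasing open sets $\{F_t>0\}$. Hence some $F=F_t$ satisfies
\[
F\geq c_0\,\mathrm{dist}(\cdot,\Sol)^2\quad\mbox{on }[-1,1]^n,\qquad c_0>0 .
\]
It remains to prove that $F\succeq0$.

{\it Step (ii): decoupling the multipliers of the box.} For $1\leq l\leq n$, put
\[
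p_l=\prod_{z\in\Sol}\frac{X_l^2-z_l^2}{1-z_l^2},\qquad\Theta=\sum_lp_l^2 .
\]
For small $\eta>0$, the polynomial $F-\eta\Theta$ is nonnegative on the box. Its zeros there are the points of $\Sol$, which are interior, and its Hessian at each of them is positive definite. By a theorem of Scheiderer and Marshall (\cite{scheiderer}, \cite[Theorem 9.5.3]{marshall}), every such polynomial belongs to the quadratic module of the box:
\[
F-\eta\Theta=\sigma_0+\sum_l\sigma_l\,(1-X_l^2),\qquad\sigma_l\in\R[X]\ \mbox{ s.o.s.}
\]

The polynomial $p_l$ is even, it is positive and increasing on $[1/2,\infty)$, and $p_l(1)=1$. So for large $t$, the polynomial $(1-X_l^2)(1-X_l^{2t}p_l^2)$ is nonnegative on $\R$. With $H_l=X_l^{t+1}p_l$, it follows that $1-X_l^2+H_l^2$ is an s.o.s. Therefore
\begin{equation}\label{last}
F\ \succeq\ \eta\Theta-\sum_l\sigma_lH_l^2 .
\end{equation}

Repeated use of the identity $p^2+q^2\pm2pq=(p\pm q)^2$ shows that $C_1(1+\sum_mX_m^{2N})-\sigma_l$ is an s.o.s. for some $C_1$ and some $N\geq1$. As the $p_m$ are not constant, the same is true of $C_1(1+\sum_mp_m^{2N})-\sigma_l$ after enlarging $C_1$. Consequently
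\[
\sigma_lH_l^2\ \preceq\ C_1H_l^2+\frac{C_1}{2}\sum_m\big(2^tH_l^4+2^{-t}p_m^{4N}\big).
\]
Every term on the right is univariate. On $[-1/2,1/2]$ we have
\[
H_l^2\leq4^{-t}p_l^2,\qquad H_l^4\leq C_2\,4^{-t}p_l^2,\qquad p_m^{4N}\leq C_2\,p_m^2,
\]
with $C_2$ independent of $t$. A polynomial in $X_l$ that is nonnegative on this interval has the form $\sigma+\sigma'(1/4-X_l^2)$ with univariate s.o.s. $\sigma,\sigma'$. By (\ref{normal2}), it belongs to the cone $\cQ^i$ of the block containing $X_l$. So the three inequalities also hold for $\preceq$, and
\[
\sum_l\sigma_lH_l^2\ \preceq\ C_3\,2^{-t}\,\Theta,
\]
with $C_3$ independent of $t$. For large $t$, (\ref{last}) gives $F\succeq0$, and hence $f\succeq0$. \qed

\end{document}
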